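# THE EXACT MINIMAX RISK FOR ESTIMATING THE SCATTERING AMPLITUDE OF A MEDIUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of the fixed-frequency scattering amplitude of a real refractive index in $\mathbb R^3$ from $N$ uniformly sampled values with Gaussian noise of level $\sigma$. The index ranges over any uniformly bounded class, with contrasts supported in a fixed bounded domain, that contains a Sobolev ball. We prove that the minimax mean squared $L^2$ error is asymptotic to
$$\frac{\sigma^2}{192N}\Big(\frac{\ln N}{\ln\ln N}\Big)^4 .$$
The constant does not depend on the frequency, the domain or the class. We also find the leading term of the metric entropy of the set of amplitudes. Both lower bounds rest on a construction of media that realize all symmetric perturbations, of a quantified size, of a truncated scattering matrix. Finally, we show that the polynomial prediction rate obtained by Furuya, Kow and Wang for rescaled Gaussian priors cannot be improved by a power of $N$ uniformly in the true index.

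**Contents.** 1. Introduction. 2. The statistical prediction problem. 3. Proofs of Theorems. Appendix A. The forward scattering problem. Appendix B. Realization of scattering matrices. References.

## 1. Introduction

This paper determines how accurately the scattering amplitude of an unknown medium can be learned from noisy samples. Fix $\kappa>0$ and a bounded smooth domain $D\subset\mathbb R^3$. Let $n$ be real, bounded and equal to $1$ outside $D$. For $\theta\in\mathcal S^2$, let $u=e^{i\kappa x\cdot\theta}+u^{\rm sca}$ solve
$$\Delta u+\kappa^2nu=0\quad\text{in }\mathbb R^3, \tag{1.1a}$$
with $u^{\rm sca}$ outgoing. The *scattering amplitude* $G(n)=u_n^\infty$ is defined by
$$u^{\rm sca}(r\theta',\theta)=r^{-1}e^{i\kappa r}u_n^\infty(\theta',\theta)+o(r^{-1}),\qquad r\to\infty. \tag{1.1b}$$
It determines $n$ [Nac88], with logarithmic stability under a smoothness bound [HH01].

We use the measurement model of Furuya, Kow and Wang [FKW24]. Let $\mu$ be the uniform probability measure on $\mathcal S^2\times\mathcal S^2$, and identify $\mathbb C$ with $\mathbb R^2$. One observes $(X_i,Y_i)_{i\le N}$, where
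$$Y_i=G(n)(X_i)+\sigma W_i,\qquad X_i\sim\mu,\quad W_i\sim\mathcal N(0,I_2). \tag{1.2}$$
Here $\sigma>0$ is fixed, and all the $X_i$ and $W_i$ are independent.

The consistency proof in [FKW24] follows [GN20, MNP21] and has two steps. For a rescaled Gaussian prior of regularity $s$, the posterior of $G(n)$ contracts in $L^2(\mu)$ at the *prediction rate*
$$\delta_N=N^{-(s+1)/(2s+5)} \tag{1.3}$$
[FKW24, Theorem 2.3]. Stability then gives a logarithmic rate for $n$. The accompanying lower bound for $n$ uses the fact that the amplitudes have $\delta$-entropy $O((\ln\delta^{-1})^5)$ [FKW24, Lemma B.7].

We find how far the prediction rate and the entropy bound can be improved, including the constants. The optimal prediction error is
$$r_N=\frac{\sigma}{8\sqrt{3N}}\Big(\frac{\ln N}{\ln\ln N}\Big)^2, \tag{1.4}$$
and the entropy is asymptotic to $\frac1{60}(\ln\delta^{-1})^5/(\ln\ln\delta^{-1})^4$. These results concern $G(n)$. We do not improve the logarithmic rate for $n$ itself.

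The difficulty lies in the lower bounds. The amplitude depends on four variables and the medium on three, so one expects amplitudes to satisfy many compatibility conditions. In the Born approximation they do, and the squared risk has at most a third power of the logarithm (Remark 2.5). For the full problem we show that, to first order, an estimator can exploit only reciprocity, unitarity and the decay of Bessel functions.

Exact minimax constants are classical for ellipsoids and for classes of analytic functions [Pin80, GLT96]. For nonlinear elliptic models, optimal prediction rates without sharp constants were obtained in [NvdGW20]. Upper entropy bounds underlie the instability results of [Man01, DCR03, Isa13, KRS21], and singular values of the Born map are estimated in [KSZ24].

The closest work we know is by Wang and Liao [WL26]. For near-field data with deterministic noise $\delta$, they find the optimal stability exponent. They also show that attaining the optimal reconstruction rate takes $(\ln\delta^{-1})^4$ measurements, up to a power of $\ln\ln\delta^{-1}$, against $(\ln\delta^{-1})^3$ after linearization. The contrast between the powers four and three therefore already appears there. For an exact constant, however, we cannot afford to lose a logarithm, or even a fixed proportion of the matrix entries.

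Our construction (Theorem B.1) controls every entry. By duality, one must bound a symmetric solution $U(x,y)$ of the equation in each variable by its restriction $U(x,x)$ to the diagonal. This is impossible in a homogeneous medium. We add a lattice of weak scatterers, which transfers the values of $U$ at distant pairs of points to Taylor coefficients of low order on the diagonal. A second, finer lattice transfers these coefficients to the diagonal values. The contributions of different scatterers are separated by the monodromy of $|x-y|$. Two nested shells of potential are used in [WL26], as is the sign change of $|x-y|$ along a curve, there for phase retrieval.

Section 2 states the results, and Section 3 proves them. Appendix A collects facts on the forward problem, and Appendix B contains the construction.

## 2. The statistical prediction problem

### 2.1. Parameter spaces and notation

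We write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$, and $\mathbb P_n^N$, $\mathbb E_n^N$ for probability and expectation under (1.2). The Hilbert–Schmidt norm of a matrix is denoted by $|A|$. Real and imaginary parts of matrices are taken entrywise. Balls in $\mathbb R^3$ and $\mathbb C^3$ are denoted by $B_r(x)$ and $\mathbb B_r(x)$, and the centre is omitted when it is $0$. Sobolev spaces are real.

**Assumption 2.1.** The class $\mathcal F$ is bounded in $L^\infty$ and consists of real functions equal to $1$ outside $D$. For some integer $s\ge2$, it contains a nonempty open subset of $1+H_0^s(D)$.

The classes $\mathcal F^s_{M_0}$ and $\hat{\mathcal F}^s_\beta$ of [FKW24] satisfy this assumption. So does any ball in $1+H^s_0(D)$, however small, and so does the class of all measurable indices with $0\le n\le M_0$.

### 2.2. Exact asymptotics

**Theorem 2.2.** *Let $\mathcal F$ satisfy Assumption 2.1, and let $r_N$ be given by (1.4). As $N\to\infty$,*
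$$\inf_{\hat G}\sup_{n\in\mathcal F}\mathbb E_n^N\|\hat G-G(n)\|_\mu^2=(1+o(1))\,r_N^2. \tag{2.1}$$
*Moreover, for each $\varepsilon\in(0,1)$,*
$$\inf_{\hat G}\sup_{n\in\mathcal F}\mathbb P_n^N\big(\|\hat G-G(n)\|_\mu>(1-\varepsilon)r_N\big)\to1. \tag{2.2}$$
*The infima run over all $L^2(\mu)$-valued estimators, possibly randomized.*

A posterior draw is a randomized estimator, so (2.2) limits every Bayes method.

**Corollary 2.3.** *Under Assumption 2.1, for any sequence of priors $\Pi_N$ and any $\varepsilon\in(0,1)$,*
$$\inf_{n_0\in\mathcal F}\mathbb E^N_{n_0}\Pi_N\big(n:\|G(n)-G(n_0)\|_\mu\le(1-\varepsilon)r_N\mid (X_i,Y_i)_{i\le N}\big)\to0 .$$

Let $H(\delta)$ be the logarithm of the least number of $\delta$-balls in $L^2(\mu)$ that cover $G(\mathcal F)$.

**Theorem 2.4.** *Under Assumption 2.1,*
$$H(\delta)=\Big(\frac1{60}+o(1)\Big)\frac{(\ln\delta^{-1})^5}{(\ln\ln\delta^{-1})^4},\qquad\delta\to0 .$$

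*Remark 2.5.* The Born amplitude is a multiple of the Fourier transform of $n-1$ at $\kappa(\theta'-\theta)$. Up to $o(N^{-1/2})$, it is a polynomial of degree $O(\ln N/\ln\ln N)$ in three variables. Estimating its coefficients in an orthonormal basis gives squared risk $O(N^{-1}(\ln N/\ln\ln N)^3)$. The fourth power in (2.1) is therefore an effect of multiple scattering, even for arbitrarily weak media.

### 2.3. Rescaled Gaussian priors

Let $s\ge3$ be an integer. Let $\Pi'$ be a centred Gaussian measure on $C(\overline D)$ whose reproducing kernel Hilbert space $\mathcal H$ embeds continuously in $H_0^s(D)$. Let $\Pi_N$ be the law of
$$F=N^{-3/(4s+10)}F'=(N\delta_N^2)^{-1/2}F',\qquad F'\sim\Pi'.$$
Let $\Phi:\mathbb R\to(0,M_0)$ be smooth with bounded derivatives, $\Phi(0)=1$ and $\Phi'>0$. Put $\mathcal G(F)=G(\Phi\circ F)$. This includes the setting of [FKW24, Theorem 2.3].

**Theorem 2.6.** *Let $\eta>0$, let $k\ge2$ be an integer, and let $B\Subset D$ be a ball. There are $F_N\in H^k_0(B)$ with $\|F_N\|_{H^k}\to0$ and*
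$$\mathbb E^N_{\Phi\circ F_N}\Pi_N\big(F:\|\mathcal G(F)-\mathcal G(F_N)\|_\mu\le N^{-\eta}\delta_N\mid (X_i,Y_i)_{i\le N}\big)\to0 .$$

Suppose that some $H_0^k(B)$ embeds continuously in $\mathcal H$, as it does for the usual cut-off Whittle–Matérn priors. Then no exponent larger than that in (1.3) holds uniformly on the unit ball of $\mathcal H$. In this uniform sense these posteriors miss $r_N$ by a power of $N$. The truth in Theorem 2.6 depends on $N$, and we make no such claim for a fixed truth.

## 3. Proofs of Theorems

We first normalize the geometry. Translating the medium multiplies $G(n)$ by a known unimodular function. Replacing $(n,\kappa)$ by $(n(\cdot/\lambda),\kappa/\lambda)$ multiplies it by $\lambda$. The noise is rotation invariant, so these operations preserve the theorems if $\sigma$ is also multiplied by $\lambda$.

Write $V=\kappa^2(n-1)$, and let $E$ be the operator of Appendix A. Choose $V_0\in C_c^\infty(D)$ corresponding to an index in the open set of Assumption 2.1. The operator $EV_0$ is compact. After multiplying $V_0$ by a number close to $1$, we may therefore assume that $I-EV_0$ is invertible. Near a point of $\partial D$ where $x_1$ is largest, $D$ contains small closed balls that a plane separates from $\operatorname{supp}V_0$. Mapping one of them onto $\overline B_{20}$, we obtain hypothesis (B.1).

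By (A.4), $G(n)$ is identified isometrically with a complex symmetric matrix $T=(T_{ab})$. Its indices are spherical harmonics, and $|a|$ denotes the degree. For $V$ near $V_0$, the matrix $T$ is a function of a real symmetric matrix $K$, see (A.8). Put
$$\Lambda=\frac{\ln\delta^{-1}}{\ln\ln\delta^{-1}},\qquad L=\lceil2\Lambda\rceil,\qquad\text{so that}\quad e^{CL}=\delta^{o(1)},\quad L^{-L}=\delta^{2+o(1)}.$$
For fixed $x>0$, the weights $\gamma_a$ in (A.1) satisfy, by Stirling's formula,
$$\gamma_a\gamma_b=\delta^{(|a|+|b|)/\Lambda+o(1)}\quad\text{uniformly for }|a|+|b|\le x\Lambda. \tag{3.1}$$
By (A.5) and its analogue for $K$,
$$\text{the part of $T$ or $K$ with $|a|+|b|>x\Lambda$ has norm at most }\delta^{x+o(1)}. \tag{3.2}$$
Since $\sum_{\ell+\ell'\le p}(2\ell+1)(2\ell'+1)\sim p^4/6$, we also have
$$\#\big\{\{a,b\}:|a|+|b|\le x\Lambda\big\}=\big(x^4/12+o(1)\big)\Lambda^4 . \tag{3.3}$$

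**Lemma 3.1.** *Fix $\eta\in(0,1)$, and let $\delta$ be small. Let $\Theta$ be a real symmetric matrix supported in $|a|+|b|\le(1-\eta)\Lambda$, with*
$$|\Theta_{ab}|\le\delta^{(|a|+|b|)/\Lambda+\eta/2}.$$
*Then there is $n_\Theta\in\mathcal F$ whose matrix $K_\Theta$ satisfies $|K_\Theta|\le C$ and $|K_\Theta-K_0-\Theta|\le\delta^{3/2}$. Here $K_0$ corresponds to $\Theta=0$.*

*Proof.* By (3.1), the matrix $A_{ab}=\Theta_{ab}/(\gamma_a\gamma_b)$ satisfies $|A|\le\delta^{\eta/2+o(1)}\le L^{-\eta L/8}$. Theorem B.1 gives a potential within $e^{-L}$ of $V_0$ in $H^s$, and hence an index in $\mathcal F$. The entries of $K_\Theta-K_0-\Theta$ with $|a|,|b|\le L$ vanish. The others are bounded by (3.2) with $x=2$. ∎

**Lemma 3.2.** *For $\varepsilon\in(0,1)$ there is $\ell_0$ with the following property. If $P$ is the projection onto degrees at most $\ell_0$, then for any two indices in $\mathcal F$,*
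$$|\operatorname{Im}(T_1-T_2)|\le\varepsilon|\operatorname{Re}(T_1-T_2)|+C|P(T_1-T_2)| .$$

*Proof.* By (A.5), we can choose $\ell_0$ so that $2\kappa|P^\perp T|\le\varepsilon/2$ on $\mathcal F$. By (A.6),
$$\operatorname{Im}T=\kappa(PT)^*PT+\kappa(P^\perp T)^*P^\perp T .$$
Hence $|\operatorname{Im}(T_1-T_2)|\le C|P(T_1-T_2)|+\frac\varepsilon2|T_1-T_2|$. Absorb the imaginary part on the left. ∎

*Proof of Theorem 2.2.* Take $\delta=N^{-1/2}$. Then $\Lambda\sim\ln N/(2\ln\ln N)$ and $r_N^2\sim\sigma^2\Lambda^4/(12N)$. Fix $\eta\in(0,1)$. We regard $L^2(\mu)$ as a real Hilbert space.

**Part I: The upper bound.** Consider the complex symmetric matrices supported in $|a|+|b|\le(1+\eta)\Lambda$. Their real dimension is $2m$, where $m\sim(1+\eta)^4\Lambda^4/12$. The normalized elementary symmetric matrices and their multiples by $i$ correspond to orthonormal functions $e_\nu$ with $\|e_\nu\|_\infty\le C\Lambda$. By (3.2), $G(n)$ lies within $o(N^{-1/2})$ of their span.

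With $N_0=\lfloor\sqrt N\rfloor$, define a pilot estimator
$$g=\sum_\nu\Big(\frac1{N_0}\sum_{i\le N_0}\operatorname{Re}\big[Y_i\overline{e_\nu(X_i)}\big]\Big)e_\nu .$$
The amplitudes are uniformly bounded, so $\mathbb E\|g-G(n)\|_\mu^2\le C\Lambda^4/N_0$. Let $\tilde T$ be the matrix with coordinates
$$\tilde T_\nu=\langle g,e_\nu\rangle+\frac1{N-N_0}\sum_{i>N_0}\operatorname{Re}\big[(Y_i-g(X_i))\overline{e_\nu(X_i)}\big].$$
Given $g$, this coordinate has mean $\langle G(n),e_\nu\rangle$ and variance at most
$$\frac{\sigma^2+C\Lambda^2\|g-G(n)\|_\mu^2}{N-N_0}.$$
Take $P$ from Lemma 3.2 with $\varepsilon=\eta$. Only $O(\Lambda^2)$ coordinates enter $P\tilde T$. Thus, uniformly on $\mathcal F$,
$$\mathbb E|\operatorname{Re}(\tilde T-T)|^2\le(1+o(1))\frac{\sigma^2m}N,\qquad\mathbb E|P(\tilde T-T)|^2=O\Big(\frac{\Lambda^2}N\Big).$$

By Lemma 3.2, $\operatorname{Im}T=\Psi(\eta\operatorname{Re}T,CPT)$ for a $\sqrt2$-Lipschitz map $\Psi$. Kirszbraun's theorem extends $\Psi$ to the whole Hilbert space with the same constant. Set
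$$\hat T=\operatorname{Re}\tilde T+i\Psi(\eta\operatorname{Re}\tilde T,CP\tilde T).$$
Then $\mathbb E|\hat T-T|^2\le(1+2\eta^2+o(1))\sigma^2m/N$. Since $\eta$ is arbitrary, the upper bound in (2.1) follows.

**Part II: The lower bound.** Let $\mathcal T$ be the space of real symmetric matrices supported in
$$|a|+|b|\le(1-\eta)\Lambda,\qquad |a|,|b|\ge\sqrt\Lambda .$$
Its dimension is $m\sim(1-\eta)^4\Lambda^4/12$. Lemma 3.1 applies to every $\Theta\in\mathcal T$ with $|\Theta|\le\delta\Lambda^3$. By (A.5), the rows or columns of $T$ of degree at least $\sqrt\Lambda$ have total norm at most $e^{-\sqrt\Lambda}$. Therefore (A.8) gives
$$T_\Theta-T_0=\Theta+O\big(e^{-\sqrt\Lambda}|\Theta|+\delta^{3/2}\big)=\Theta+o(N^{-1/2}), \tag{3.4}$$
uniformly in these $\Theta$.

For any $\Theta\in\mathcal T$, let $g_\Theta$ be the function with matrix $T_0+\Theta$. Let $\mathbb Q_\Theta$ be the law of the data when $g_\Theta$ replaces $G(n)$ in (1.2). For $|\Theta|\le\delta\Lambda^3$, its Kullback–Leibler divergence from $\mathbb P^N_{n_\Theta}$ is
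$$\frac N{2\sigma^2}\|g_\Theta-G(n_\Theta)\|_\mu^2=o(1).$$
By Pinsker's inequality, the total variation distance tends to zero uniformly.

In the linear model $(\mathbb Q_\Theta)$, give $\Theta$ the prior $\mathcal N(0,\frac\Lambda NI_m)$. Then $|\Theta|\le\delta\Lambda^3$ with probability tending to one. The posterior is Gaussian with covariance $(\sigma^{-2}\Gamma+\frac N\Lambda I)^{-1}$, where
$$\Gamma_{\nu\nu'}=\sum_{i\le N}\operatorname{Re}\big[e_\nu(X_i)\overline{e_{\nu'}(X_i)}\big]$$
and the $e_\nu$ correspond to the elementary basis of $\mathcal T$. We have $\mathbb E|\Gamma/N-I|^2\le Cm^2\Lambda^2/N\to0$. Hence all eigenvalues of the covariance equal $(1+o(1))\sigma^2/N$ in probability.

By Anderson's inequality [And55], a ball of given radius has the largest Gaussian measure when it is centred at the mean. So for any estimator, the Bayes probability of
$$\|\hat G-g_\Theta\|_\mu\le(1-\eta)\sigma\sqrt{m/N}$$
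is at most $\mathbb P(\chi_m^2\le(1-\eta)m)+o(1)=o(1)$. This bound is uniform in $\hat G$. The event therefore has $\mathbb Q_\Theta$-probability $o(1)$ for some $\Theta$ with $|\Theta|\le\delta\Lambda^3$.

We return to $n_\Theta$ by (3.4) and the total variation bound. Since $\sigma\sqrt{m/N}\sim(1-\eta)^2r_N$, this proves (2.2), and with it the lower bound in (2.1). ∎

*Proof of Theorem 2.4.* For the upper bound, fix $\ell_0$ from Lemma 3.2. Among the entries with $|a|+|b|\le(1+\eta)\Lambda$, round all real parts to multiples of $\delta^{1+\eta}$. Do the same for the $O(\Lambda^2)$ imaginary parts with $|a|\le\ell_0$. By Lemma 3.2 and (3.2), two amplitudes with the same rounded values differ by less than $\delta$. By (A.5), (3.1) and (3.3),
$$H(\delta)\le\Lambda^4\ln\delta^{-1}\Big(\int_0^{1+\eta}(1+\eta-x)\frac{x^3}3\,dx+o(1)\Big).$$

For the lower bound, take all $\Theta$ in Lemma 3.1 with entries in $C'\delta\mathbb Z$. By (A.8), $|K_\Theta-K_{\Theta'}|\le C|T_\Theta-T_{\Theta'}|$. If $C'$ is large, the resulting amplitudes are more than $2\delta$ apart. Counting them gives
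$$H(\delta)\ge\Lambda^4\ln\delta^{-1}\Big(\int_0^{1-\eta}\big(1-\tfrac\eta2-x\big)\frac{x^3}3\,dx+o(1)\Big).$$
Both integrals tend to $1/60$ as $\eta\to0$. ∎

*Proof of Theorem 2.6.* We compare prior masses, following the method of [Cas08]. Normalize so that $\overline B_{20}\subset B$ and $\kappa\le1/10$, and take $V_0=0$ and $\delta=N^{-1/2}$. It suffices to treat $\eta<1/(4s+10)$. Put $\epsilon_N=N^{-\eta}\delta_N$.

**Part I: The truth.** By (3.1), there is $\ell\le\Lambda$ with $\gamma_\ell^2=N^{\eta/4+o(1)}\epsilon_N$. Lemma B.7 gives radial potentials $V_N\to0$ in $H_0^k(B_2)$ whose diagonal matrices $K$ satisfy
$$K_{aa}=3\epsilon_N\ \text{ if }|a|=\ell,\qquad K_{aa}=0\ \text{ if }|a|\le L,\ |a|\ne\ell .$$
Put $F_N=\Phi^{-1}(1+V_N/\kappa^2)$. Then $F_N\to0$ in $H^k_0(B)$. By (A.8) and (3.2), $\|\mathcal G(F_N)\|_\mu^2\le CL\epsilon_N^2$, and $|T_{aa}|\ge2\epsilon_N$ for $|a|=\ell$.

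Let $\mathcal A_N=\{F:\|\mathcal G(F)-\mathcal G(F_N)\|_\mu\le\epsilon_N\}$. For $F\in\mathcal A_N$, the same entry has modulus at least $\epsilon_N$. Thus (A.5) forces $\|F\|_\infty\ge N^{-\eta/4-o(1)}$. Fernique's theorem gives
$$\Pi_N(\mathcal A_N)\le\exp\big(-N^{-\eta/2-o(1)}N\delta_N^2\big). \tag{3.5}$$

**Part II: The prior mass near zero.** Let $\mathcal B_N=\{F:\|\mathcal G(F)\|_\mu\le\epsilon_N\}$. We claim that
$$\Pi_N(\mathcal B_N)\ge e^{-N\epsilon_N^2}. \tag{3.6}$$
We have $\|u^{\rm sca}\|_{L^2(D)}\le C\|V\|_{L^2}$ and $|\Phi(F)-1-\Phi'(0)F|\le CF^2$. Hence $\mathcal G(F)$ lies within $C\|F\|_{L^2}^2$ of the function with matrix
$$\kappa^2\Phi'(0)\gamma_a\gamma_b\int F\psi_a\psi_b .$$
The entries with $|a|+|b|>2\Lambda$ contribute at most $N^{-1+o(1)}\|F\|_{L^2}$. So $F\in\mathcal B_N$ if $\|F\|_{L^2}^2\le c\epsilon_N$ and the other $O(\Lambda^4)$ entries have modulus at most $1/N$. Each condition on an entry has probability at least $c/N$.

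The unit ball of $\mathcal H$ has $r$-entropy $O(r^{-3/s})$ in $L^2$. By [LL99, Theorem 1.2], this implies $-\ln\Pi'(\|F'\|_{L^2}\le r)=O(r^{-6/(2s-3)})$. Taking $r^2=c\epsilon_NN\delta_N^2$, we obtain
$$-\ln\Pi_N(\|F\|^2_{L^2}\le c\epsilon_N)=O\Big(N^{\frac3{2s-3}\left(\eta+\frac{s-2}{2s+5}\right)}\Big)=o(N\epsilon_N^2).$$
Under a centred Gaussian measure, a symmetric convex set and a symmetric slab are nonnegatively correlated [Kha67]. We may therefore multiply these probabilities, which proves (3.6).

**Part III: Conclusion.** For $F\in\mathcal B_N$, the log-likelihood ratio of $F$ against $F_N$ has expected absolute value at most $CLN\epsilon_N^2$. By Jensen's and Markov's inequalities and (3.6), the integral of the likelihood ratio against $\Pi_N$ is at least $\exp(-2L^2N\epsilon_N^2)$ with probability tending to one. Its integral over $\mathcal A_N$ has expectation $\Pi_N(\mathcal A_N)$. Since $L^2N\epsilon_N^2=N^{-2\eta+o(1)}N\delta_N^2$, the theorem follows from (3.5). ∎

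## Appendix A. The forward scattering problem

Let $\overline D\subset B_R$. We use the kernels
$$E_+(x)=\frac{e^{i\kappa|x|}}{4\pi|x|},\qquad E(x)=\frac{\cos\kappa|x|}{4\pi|x|},$$
and write the same letters for the corresponding convolution operators.

Let $\mathsf Y_a$ be real orthonormal spherical harmonics. Write the spherical Bessel functions as
$$j_\ell(\kappa r)=\gamma_\ell r^\ell g_\ell(r),\qquad\gamma_\ell=\frac{\kappa^\ell}{(2\ell+1)!!},\qquad\gamma_a=\gamma_{|a|}. \tag{A.1}$$
By Poisson's integral, $g_\ell(r)$ is an average of $\cos(\kappa rt)$ over $t\in[-1,1]$. In particular, $\frac12\le g_\ell(r)\le1$ for $0\le\kappa r\le1$. The entire Helmholtz solutions $\psi_a(x)=g_{|a|}(|x|)|x|^{|a|}\mathsf Y_a(x/|x|)$ satisfy
$$|\psi_a(z)|\le C(C|z|)^{|a|}e^{\kappa|z|},\qquad z\in\mathbb C^3. \tag{A.2}$$
The addition theorem [CK19, Chapter 2] gives
$$\begin{aligned}E_+(x-y)&=E(x-y)+i\kappa\sum_a\gamma_a^2\psi_a(x)\psi_a(y),\\ E(x-y)&=\sum_a\varphi_a(x)\psi_a(y)\qquad(|y|<|x|).\end{aligned} \tag{A.3}$$
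Here $\varphi_a(x)=-\kappa\gamma_ay_{|a|}(\kappa|x|)\mathsf Y_a(x/|x|)$, and $y_\ell$ is the spherical Neumann function.

For real $V$ supported in $\overline D$ with $\|V\|_\infty\le M$, the operators $(I-E_+V)^{-1}$ are uniformly bounded on $L^2(B_R)$. Otherwise there would be unit vectors $u_j$ with $u_j-E_+V_ju_j\to0$. Along a subsequence, $u_j\to u$ strongly by compactness of $E_+$, and $V_j\to V$ weak-$*$. Then $u=E_+Vu$ with $u\ne0$, contrary to uniqueness for the direct problem.

Put $u_b=(I-E_+V)^{-1}\psi_b$. Insert the plane wave expansion in $u^\infty=\frac1{4\pi}\int e^{-i\kappa\theta'\cdot y}Vu\,dy$. This gives
$$G(n)=\sum_{a,b}T_{ab}\,4\pi i^{|b|-|a|}\mathsf Y_a(\theta')\mathsf Y_b(\theta),\qquad T_{ab}=\gamma_a\gamma_b\int V\psi_au_b . \tag{A.4}$$
The functions multiplying $T_{ab}$ are orthonormal in $L^2(\mu)$. By (A.2),
$$|T_{ab}|\le C^{|a|+|b|+1}\gamma_a\gamma_b\|V\|_\infty. \tag{A.5}$$
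Substituting $\psi_a=u_a-E_+Vu_a$ in (A.4) shows that $T$ is symmetric. Substituting the conjugate identity and using (A.3) shows that $T-i\kappa T^*T$ is Hermitian. Hence
$$\operatorname{Im}T=\kappa T^*T. \tag{A.6}$$

Now suppose that $I-EV_0$ is invertible on $C(\overline B_R)$. For continuous $V$ in a small uniform neighbourhood of $V_0$, define real functions on $\mathbb R^3$ by
$$w_a^V=\psi_a+E(Vw_a^V).$$
The operator $E$ maps $L^\infty(B_R)$ into $C^1(\overline B_R)$. So for $|a|\le L$ and $L\ge1$,
$$\|w_a^V\|_{C^1(\overline B_R)}\le e^{CL},\qquad\|w_a^V-w_a^{V'}\|_{C(\overline B_R)}\le e^{CL}\|V-V'\|_\infty . \tag{A.7}$$
The matrix $K_{ab}=\gamma_a\gamma_b\int V\psi_aw_b^V$ is real and symmetric, and it also satisfies (A.5). The first identity in (A.3) yields $T=K+i\kappa KT$. Consequently
$$I+i\kappa T=(I-i\kappa K)^{-1},\qquad T_1-T_2=(I+i\kappa T_1)(K_1-K_2)(I+i\kappa T_2). \tag{A.8}$$

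## Appendix B. Realization of scattering matrices

Throughout this appendix $V_0\in C_c^\infty(D)$ is real, and we assume that
$$\begin{gathered}\kappa\le\tfrac1{10},\qquad\overline B_{20}\subset D,\qquad I-EV_0\text{ is invertible},\\ \text{a plane strictly separates }\overline B_{20}\text{ from }\operatorname{supp}V_0 .\end{gathered} \tag{B.1}$$
Let $\mathrm{Sym}_L$ be the space of real symmetric matrices indexed by $|a|,|b|\le L$. Define
$$\mathcal K_L(V)=\Big(\frac{K_{ab}}{\gamma_a\gamma_b}\Big)_{|a|,|b|\le L}\in\mathrm{Sym}_L .$$

**Theorem B.1.** *Assume (B.1). Let $s\ge2$ be an integer and let $\eta>0$. For every sufficiently large $L$ there is $A_L\in\mathrm{Sym}_L$ with the following property. For each $A\in\mathrm{Sym}_L$ with $|A|\le L^{-\eta L}$, some $V\in H_0^s(D)$ satisfies*
$$\|V-V_0\|_{H^s}\le e^{-L},\qquad\mathcal K_L(V)=A_L+A .$$

The weights $\gamma_L$ have size $L^{-(1+o(1))L}$. The exact constants in Section 2 therefore depend on $\eta$ being arbitrarily small.

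We use two standard tools. The first is the two-constants theorem.

**Lemma B.2.** *Let $\Omega\subset\mathbb C^m$ be open and connected, let $\Omega'\Subset\Omega$, and let $O$ be a nonempty open subset of $\Omega\cap\mathbb R^m$. There are $C>0$ and $\beta\in(0,1)$ such that every bounded holomorphic $f$ on $\Omega$ satisfies*
$$\sup_{\Omega'}|f|\le C\big(\sup_O|f|\big)^\beta\big(\sup_\Omega|f|\big)^{1-\beta}.$$
*The same holds for analytic continuation along a fixed finite chain of overlapping balls. In that case $O$ lies in the first ball, $\Omega'$ is relatively compact in the last, and the final supremum runs over all the function elements.*

**Lemma B.3.** *Let $X$ be a Hilbert space, $x_0\in X$, $A\in\mathbb R^m$ and $\alpha>0$. Let $\Psi$ map a neighbourhood of $\{\|x-x_0\|\le2|A|/\alpha\}$ into $\mathbb R^m$, with $M$-Lipschitz derivative. Suppose that $\|\Psi'(x_0)^*v\|\ge\alpha|v|$ for all $v$, and that $|A|\le\alpha^2/(4M)$. Then $\Psi(x)=\Psi(x_0)+A$ for some $x$ in that ball.*

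*Proof.* Take a right inverse $S$ of $\Psi'(x_0)$ with $\|S\|\le1/\alpha$. The map $v\mapsto v+A+\Psi(x_0)-\Psi(x_0+Sv)$ is a $\frac12$-contraction of $\{|v|\le2|A|\}$ into itself. ∎

For $A\in\mathrm{Sym}_L$ with $|A|=1$, put
$$U_V(x,y)=\sum_{a,b}A_{ab}w_a^V(x)w_b^V(y).$$
The derivative of $V(I-EV)^{-1}$ in the direction $f$ is $(I-VE)^{-1}f(I-EV)^{-1}$. Hence
$$\langle\mathcal K_L'(V)f,A\rangle=\int f(x)U_V(x,x)\,dx . \tag{B.2}$$
We will construct one potential for which $U_V(x,x)$ is not too small, whatever $A$ is.

Constants $C,c$ below are independent of $L$, $A$, and the parameters $\epsilon$ and $h$. Constants $C_\epsilon$ may depend on $\epsilon$.

For $z\in\mathbb C^3$, write $z^2=z\cdot z$. The kernel $E(z-y)$ continues analytically along any path on which $(z-y)^2\ne0$. It changes sign when $(z-y)^2$ winds once around zero. For real $y$,
$$\big|(z-y)^2-|y|^2\big|\le2|z||y|+|z|^2\le\tfrac79|y|^2\qquad\text{if }|y|\ge3|z|. \tag{B.3}$$

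Fix a radial $\chi\in C_c^\infty(B_1)$ with $\chi\ge0$, $\int\chi=1$ and $\chi>0$ on $B_{3/4}$. Put $\chi_h=h^{-3}\chi(\cdot/h)$ for $h\le1$. By (A.3),
$$E(\chi_h\psi_a)=\lambda_a(h)\varphi_a\ \text{ on }|x|>h,\qquad c(h/2)^{2|a|}\le\lambda_a(h):=\int\chi_h\psi_a^2\le h^{2|a|}. \tag{B.4}$$
Taking $h=1/4$ shows that $|\varphi_a|\le C\,64^{|a|}$ on a complex neighbourhood of any compact subset of $\{|x|>1/4\}$.

For a sphere $\Sigma$, put $[u,v]_\Sigma=\int_\Sigma(u\partial_\nu v-v\partial_\nu u)$. If $\Sigma$ encloses the origin, Green's formula gives
$$[\varphi_a,\psi_b]_\Sigma=\delta_{ab},\qquad[\varphi_a,\varphi_b]_\Sigma=0. \tag{B.5}$$

Set
$$x_*=(4,0,0),\qquad Q=[-\tfrac1{20},\tfrac1{20}]^3,\qquad\Xi_h=10h\mathbb Z^3\cap\big(B_{1/2}(x_*)\cup B_{1/2}(-x_*)\big).$$
For $\xi_\pm\in\Xi_h\cap B_{1/2}(\pm x_*)$, define $Z_V(x,y)=Z_V'(x,y)+Z_V'(y,x)$, where
$$Z'_V(x,y)=\iint E(x-x')E(y-y')\chi_h(x'-\xi_+)\chi_h(y'-\xi_-)U_V(x',y')\,dx'dy' .$$
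For an integer $j\ge0$ and a real unit vector $\omega$, write
$$\mathcal J_{j,\omega}U(z)=\frac1{j!}\,\partial_\tau^jU(z,z+\tau\omega)\big|_{\tau=0}.$$

**Lemma B.4.** *For each $\epsilon\in(0,1)$ there is $h>0$ such that the following holds for large $L$. For every $A$ there are $\xi_\pm$, $j\le\epsilon L$ and $\omega$ with*
$$\sup_Q|\mathcal J_{j,\omega}Z_{V_0}|\ge e^{-CL}.$$

*Proof.* Write $U=U_{V_0}$ and $Z=Z_{V_0}$.

*Step 1: A pair of points where $U$ is large.* Outside $B_R$, the function $w_b^{V_0}-\psi_b$ is a series in the $\varphi_a$. By (B.5), pairing $U$ with $\varphi_a$ and $\varphi_b$ on $\partial B_{2R}$ recovers $A_{ab}$. Thus $\sup|U|\ge e^{-CL}$ on a small complex neighbourhood of $\partial B_{2R}\times\partial B_{2R}$.

By (B.1), a segment joins $\overline B_6$ to $\partial B_{2R}$ without meeting $\operatorname{supp}V_0$. The functions $w_a^{V_0}$ are holomorphic and bounded by $e^{CL}$ on a fixed complex neighbourhood of the union of these three sets. Lemma B.2 gives points $x_\pm\in B_{1/4}(\pm x_*)$ with $|U(x_+,x_-)|\ge e^{-CL}$.

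*Step 2: Only low degrees matter near this pair.* Choose $\xi_\pm$ within $9h$ of $x_\pm$, and expand
$$U(\xi_++x,\xi_-+y)=\sum_{a,b}c_{ab}\psi_a(x)\psi_b(y).$$
Orthogonality on unit spheres gives $|c_{ab}|\le e^{CL}$. For small $h$, Step 1 and (A.2) give
$$\max_{a,b}|c_{ab}|h^{(|a|+|b|)/2}\ge e^{-CL}.$$
So for some $(a,b)$, both $|c_{ab}|$ and $h^{|a|+|b|}$ are at least $e^{-CL}$.

By (B.4),
$$Z'_{V_0}(x,y)=\sum_{a,b}z_{ab}\,\varphi_a(x-\xi_+)\varphi_b(y-\xi_-),\qquad z_{ab}=\lambda_a(h)\lambda_b(h)c_{ab}.$$
Put $M(r)=\max_{a,b}|z_{ab}|r^{|a|+|b|}$. Let $C_1$ be a large constant, fixed in Step 3, and take $h\le1/C_1$. The index just found gives
$$M(C_1)\ge M(1/C_1)\ge e^{-CL}.$$
Suppose that $M(C_1)$ is attained at total degree $p$. Then $M(C_1)\le e^{CL}h^p$, and hence
$$p\le\frac{CL}{\ln(1/h)},\qquad M(1/C_1)\ge C_1^{-2p}M(C_1). \tag{B.6}$$

*Step 3: Propagation to the diagonal.* Let $\Omega$ be the union of $\mathbb B_1$ and a thin complex neighbourhood of $\overline B_7\setminus(B_1(x_*)\cup B_1(-x_*))$. It does not depend on $h$. By (B.3) and (B.4), $|\varphi_a(\cdot-\xi_\pm)|\le C\,64^{|a|}$ on $\Omega$. For large $C_1$ it follows that
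$$\sup_{\Omega\times\Omega}|Z|\le CM(C_1).$$

Pair $Z$ in $x$ with $\psi_a(\cdot-\xi_+)$ on $\partial B_2(x_*)$, and in $y$ with $\psi_b(\cdot-\xi_-)$ on $\partial B_2(-x_*)$. The term $Z'_{V_0}(y,x)$ contributes nothing, since it is a regular solution in $x$ inside the first sphere. By (B.5), the result is $z_{ab}$. For large $C_1$, (A.2) now gives
$$M(1/C_1)\le C\sup_{\Omega'}|Z|$$
with a fixed $\Omega'\Subset\Omega\times\Omega$. By (B.6) and Lemma B.2, there are $x_1,y_1\in Q$ with
$$|Z(x_1,y_1)|\ge e^{-C(p+1)}M(C_1).$$

Write $y_1=x_1+\tau_1\omega$ with $0\le\tau_1\le1/4$. The function $\tau\mapsto Z(x_1,x_1+\tau\omega)$ is holomorphic and bounded by $CM(C_1)$ for $|\tau|\le1/2$. Its Taylor terms of order above $k$ contribute at most $C2^{-k}M(C_1)$ at $\tau_1$. Hence some coefficient of order $j\le C(p+1)$ has modulus at least $e^{-C(p+1)}M(C_1)\ge e^{-CL}$. By (B.6), $j\le\epsilon L$ if $h$ is small and $L$ is large. ∎

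Fix this $h$, and add the first lattice of scatterers:
$$V_1=V_0+t\sum_{\xi\in\Xi_h}\chi_h(\cdot-\xi),\qquad t=e^{-C_2L}.$$
Here $C_2\ge2$ is a sufficiently large constant. The potential $V_1$ does not depend on $A$.

**Lemma B.5.** *For large $L$ and every $A$, there are $j\le\epsilon L$ and $\omega$ with*
$$\sup_Q|\mathcal J_{j,\omega}U_{V_1}|\ge e^{-C_\epsilon L}.$$

*Proof.* For $\xi\in\Xi_h$, define a loop $\mathcal L_\xi$ based at $0$ as follows. Follow a real path in $B_6$ to $\xi+(3h,0,0)$, avoiding all the balls $\overline B_h(\xi')$, $\xi'\in\Xi_h$. Then traverse
$$z(\vartheta)=\xi+\tfrac{3h}2\big(1+e^{i\vartheta},\,i(1-e^{i\vartheta}),\,0\big),\qquad0\le\vartheta\le2\pi,$$
and return along the real path.

We have $|z(\vartheta)-\xi|=3h$ and $(z(\vartheta)-\xi)^2=9h^2e^{i\vartheta}$. If $|y-\xi|\le h$, then
$$|(z(\vartheta)-y)^2-9h^2e^{i\vartheta}|\le7h^2,$$
so $(z-y)^2$ winds once around zero. Every other $y\in\operatorname{supp}V_1$ has $|y-\xi|\ge9h$, and its winding number is zero by (B.3). Continuation along $\mathcal L_\xi$ therefore reverses the sign of the field radiated from $B_h(\xi)$. It preserves all other terms of $w_a^{V_1}=\psi_a+E(V_1w_a^{V_1})$.

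Take $\xi_\pm,j,\omega$ from Lemma B.4, and write $\mathcal J=\mathcal J_{j,\omega}$. Decompose
$$w_a^{V_1}=w_a^0+w_a^++w_a^-,\qquad w_a^\pm=tE\big(\chi_h(\cdot-\xi_\pm)w_a^{V_1}\big).$$
For signs $\iota=(\iota_+,\iota_-)$, let $U^\iota$ be obtained from $U_{V_1}$ by replacing each $w_a^\pm$ with $\iota_\pm w_a^\pm$. These four functions are holomorphic on $\mathbb B_1\times\mathbb B_1$. The symmetry of $A$ gives the exact identity
$$\sum_\iota\iota_+\iota_-U^\iota=4t^2Z_{V_1}.$$
By (A.7), $|Z_{V_1}-Z_{V_0}|\le C_\epsilon te^{CL}$ there. For large $C_2$, Cauchy's estimate and Lemma B.4 yield
$$\sup_Q|\mathcal JU^\iota|\ge t^2e^{-CL}\quad\text{for some }\iota .$$

The function $\mathcal JU^\iota$ is the continuation of
$$\mathcal JU_{V_1}=\frac1{j!}\sum_{a,b}A_{ab}\,w_a^{V_1}\,(\omega\cdot\nabla)^jw_b^{V_1}$$
along none, one or both of the loops $\mathcal L_{\xi_\pm}$. Along these loops, the $w_a^{V_1}$ continue to balls whose radius depends only on $h$, with bound $C_\epsilon e^{CL}$. Since $j\le L$, the elements of $\mathcal JU_{V_1}$ are bounded by $e^{C_\epsilon L}$ on the balls of half that radius. There are finitely many loops, and they do not depend on $L$. Lemma B.2 finishes the proof. ∎

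Now add the second lattice. Put $d=L^{-3}$, $\rho=L^{-5\epsilon L}$ and $t'=\rho^{s+4}$, and define
$$V_2=V_1+t'\sum_{\zeta\in Q\cap d\mathbb Z^3}\chi_\rho(\cdot-\zeta).$$
The new bumps have disjoint supports. For large $L$ we therefore have
$$\|V_2-V_1\|_{C^s}\le C\rho,\qquad\|V_2-V_0\|_{H^s}\le\tfrac12e^{-L}. \tag{B.7}$$

**Lemma B.6.** *For large $L$ and every $A$,*
$$\sup_{x\in B_1}|U_{V_2}(x,x)|\ge L^{-C\epsilon L},$$
*where $C$ does not depend on $\epsilon$.*

*Proof.* The function $f=\mathcal J_{j,\omega}U_{V_1}$ of Lemma B.5 is holomorphic and bounded by $e^{CL}$ on $\mathbb B_{1/2}$. A Taylor polynomial $q$ of degree at most $C_\epsilon L$ approximates it on $Q$ within $\frac1{10}\sup_Q|f|$. Markov's inequality for polynomials gives $\sup_Q|\nabla q|\le C_\epsilon L^2\sup_Q|q|$. Since $dL^2\to0$, some $\zeta\in Q\cap d\mathbb Z^3$ has $|f(\zeta)|\ge\frac12\sup_Q|f|$. By Cauchy's estimate,
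$$\max_{|\tau|=d/8}|U_{V_1}(\zeta,\zeta+\tau\omega)|\ge(d/8)^je^{-C_\epsilon L}\ge L^{-4\epsilon L}. \tag{B.8}$$

Separate the field radiated by the bump at $\zeta$:
$$w_a^{V_2}=v_a+t'E\big(\chi_\rho(\cdot-\zeta)w_a^{V_2}\big).$$
All other sources lie at distance at least $3d/4$ from $\zeta$. By (B.3), $v_a(\zeta+\tau\omega)$ is holomorphic for $|\tau|<d/4$. The integral equation, (A.7) and (B.7) give
$$v_a(\zeta+\tau\omega)=w_a^{V_1}(\zeta+\tau\omega)+O(\rho e^{CL}).$$
Here and below, powers of $1/d$ are absorbed in $e^{CL}$.

On the annulus $d/16<|\tau|<d/4$, and for $|y|\le\rho$, define
$$r(\tau,y)=\tau\big(1-2\omega\cdot y/\tau+|y|^2/\tau^2\big)^{1/2}.$$
This function is holomorphic in $\tau$ and equals $\tau+O(\rho)$. For real $\tau$ we have $|\tau\omega-y|=\operatorname{sgn}(\tau)\,r(\tau,y)$. Put
$$\tilde v_a(\tau)=t'\int\frac{\cos\kappa r}{4\pi r}\chi_\rho(y)w_a^{V_2}(\zeta+y)\,dy=t'\Big(\frac{\cos\kappa\tau}{4\pi\tau}w_a^{V_1}(\zeta)+O(\rho e^{CL})\Big).$$

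For real $\tau$ in the annulus and $x=\zeta+\tau\omega$, we obtain
$$U_{V_2}(x,x)=H_0(\tau)+\operatorname{sgn}(\tau)H_1(\tau),$$
where
$$H_0=\sum_{a,b}A_{ab}(v_av_b+\tilde v_a\tilde v_b),\qquad H_1=2\sum_{a,b}A_{ab}\tilde v_av_b .$$
Both functions are holomorphic and bounded by $e^{CL}$ on the annulus. Moreover,
$$H_1(\tau)=t'\Big(\frac{\cos\kappa\tau}{2\pi\tau}U_{V_1}(\zeta,\zeta+\tau\omega)+O(\rho e^{CL})\Big).$$
By (B.8), $\max_{|\tau|=d/8}|H_1|\ge t'\rho$. The same bound then holds for one of $H_0\pm H_1$.

That function equals $U_{V_2}(x,x)$ on one of the intervals $\pm(d/16,d/4)$. Rescale by $d$ and apply Lemma B.2, whose constants are now absolute. We get
$$\sup_{B_1}|U_{V_2}(x,x)|\ge\rho^{C(s+5)}e^{-CL}\ge L^{-C'\epsilon L}$$
for large $L$. ∎

*Proof of Theorem B.1.* Let $\alpha_0=L^{-C\epsilon L}$ be the bound in Lemma B.6. By (A.7), $U_{V_2}(x,x)$ has Lipschitz constant at most $e^{CL}$. It therefore has constant sign and modulus at least $\alpha_0/2$ on a ball of radius $r=\alpha_0e^{-CL}$ in $B_2$.

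Test (B.2) with a translate of $\chi_r$, whose $H^s$ norm is at most $Cr^{-s-3}$. With the adjoint taken in $H^s_0(D)$, this gives
$$\|\mathcal K_L'(V_2)^*A\|\ge L^{-C\epsilon L}|A|\qquad\text{for all }A\in\mathrm{Sym}_L .$$
The constant $C$ is independent of $\epsilon$, so we may choose $\epsilon$ with $C\epsilon\le\eta/3$.

By (A.7) and the embedding $H^s\subset L^\infty$, the derivative $\mathcal K_L'$ is $e^{CL}$-Lipschitz near $V_0$. Lemma B.3 with $\alpha=L^{-\eta L/3}$ applies to every $|A|\le L^{-\eta L}$. It gives a potential within $2L^{-2\eta L/3}\le\frac12e^{-L}$ of $V_2$. Together with (B.7), this proves the theorem with $A_L=\mathcal K_L(V_2)$. ∎

Theorem 2.6 uses a simpler statement for radial potentials near zero. For these, $K$ is diagonal and $K_{aa}$ depends only on $|a|$.

**Lemma B.7.** *Let $\kappa\le1/10$, and let $k\ge2$ be an integer. There is $C$ such that the following holds for $L\ge1$. For each $A\in\mathbb R^{L+1}$ with $|A|\le e^{-CL}$, some radial $V\in H_0^k(B_2)$ satisfies*
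$$\|V\|_{H^k}\le e^{CL}|A|,\qquad K_{aa}=\gamma_a^2A_{|a|}\quad(|a|\le L).$$

*Proof.* Consider the map from radial potentials to these $L+1$ normalized entries. Its derivative at zero in the direction $f$, paired with a unit vector $A$, is
$$\frac1{4\pi}\int f(x)\phi(|x|)\,dx,\qquad\phi(r)=\sum_{\ell\le L}A_\ell r^{2\ell}g_\ell(r)^2 .$$
By Cauchy's estimate, $g_\ell(r)^2=1+\sum_{i\ge1}g_{\ell i}r^{2i}$ with $|g_{\ell i}|\le2$. Parseval's identity shows that the quadratic mean of $\phi$ on the complex circle $|r|=1/4$ is at least
$$\Big(1-2\sum_{i\ge1}16^{-i}\Big)\Big(\sum_\ell A_\ell^2\,16^{-2\ell}\Big)^{1/2}\ge\tfrac12\,16^{-L}.$$
Also $|\phi|\le e^{CL}$ for complex $|r|\le2$. By Lemma B.2, $|\phi(r_0)|\ge e^{-CL}$ for some $r_0\in(1/2,1)$. Testing with a radial bump of width $e^{-CL}$ at $r_0$ verifies the hypothesis of Lemma B.3, with $\alpha=e^{-CL}$ and $M=e^{CL}$. ∎
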